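\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red, urlcolor=blue]{hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, right=3.5cm, left=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vrad}{vrad}

\begin{document}

\title[Metric Entropy and Zeroth-Order Composite Optimization]{Metric Entropy of the Regularizer and the Oracle Complexity of Zeroth-Order Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

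\subjclass[2020]{Primary 90C56, 90C25, 90C60, 52A23}

\keywords{Derivative-free optimization, Composite minimization, Oracle complexity, Metric entropy}

\begin{abstract}
We ask how many values of a black-box smooth convex function are needed to minimize its sum with a known convex regularizer. We show that the answer is governed by the metric entropy of the sets on which the regularizer is nearly affine. We give a single algorithm that is optimal for every regularizer, up to logarithmic factors and the cost of polylogarithmically many gradients, whenever the condition number does not exceed the dimension. The algorithm combines finite differences on subspaces with Gaussian smoothing. On monotone vectors in $\R^n$, for example, it uses $\widetilde{\mathcal O}(n+\epsilon^{-1/2})$ evaluations in place of the usual $\mathcal O(n\epsilon^{-1/2})$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

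In sparse learning, image restoration and black-box attacks, an expensive loss is minimized together with an explicit term that describes the expected form of the solution. This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x)=f(x)+h(x),
\end{equation}
where $f$ is convex, has an $L$-Lipschitz gradient, and is available only through its values. The regularizer $h$ is convex and completely known. It may be nonsmooth and nonseparable, and it may include constraints.

Many zeroth-order methods apply to \eqref{problem} or to special cases of it. For $h=0$, Nesterov and Spokoiny~\cite{NS} reached accuracy $\epsilon$ with $\mathcal O(n\sqrt{LD^2/\epsilon})$ evaluations, where $D$ bounds the distance to a minimizer. Gorbunov et al.~\cite{GDG} lowered the factor $n$ to about $\sqrt n$ for unconstrained problems whose minimizer has bounded $\ell_1$-norm. Li et al.~\cite{Li} treated separable regularizers by accelerated coordinate steps. Cai et al.~\cite{ZORO} saved evaluations by assuming that $\nabla f$ is nearly sparse. Liu and Fan~\cite{LF} developed a proximal Newton-type framework for general $h$. They also took up the question of Bollapragada et al.~\cite{BKW} of whether finite differences or smoothing should supply the gradients.

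Lower bounds for smooth problems with exact function values are recent. Wu et al.~\cite{Wu} treated deterministic methods. Dorn et al.~\cite{Dorn} proved that randomized methods need $\varOmega(n\min\{n,\sqrt{LD^2/\epsilon}\})$ evaluations. They transferred this bound to \eqref{problem} through Euclidean balls contained in linear images of the sublevel sets of $h$, and left the sharp complexity for general regularizers as an open problem. For gradient oracles, the effect of a feasible set that is small in the Euclidean geometry was studied in~\cite{BGMM,Loginov}.

The upper bounds above either require a special structure or charge a factor $n$ whatever $h$ may be. Yet $h$ is introduced because it carries information about the solution, and this information costs no evaluations. It is therefore natural to ask how many evaluations a given regularizer saves, and which gradient estimator realizes the saving.

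\paragraph{\textbf{Contributions}}
For $p\in\R^n$ and $\tau>0$, define the \emph{section}
\begin{equation*}
K(p,\tau):=\Big\{x:\ h(x)-\ip px\le\min_{y}\{h(y)-\ip py\}+\tau\Big\}.
\end{equation*}
On this set $h$ is within $\tau$ of an affine function. The \emph{metric entropy} $H(K,r)$ is the logarithm of the least number of Euclidean balls of radius $r$ that cover $K$. Put
\begin{equation}\label{eq:E}
\mathcal E:=\sup\,HS,\qquad
\mathcal E_-:=\sup\,H\min\{H,S\},\qquad
\kappa:=\sup\,\frac{L\,(\diam K(p,\tau))^2}{\tau},
\end{equation}
where $H=H(K(p,\tau),r)$, $S=r\sqrt{L/\tau}$, and the suprema run over $p\in\R^n$, $\tau\ge\epsilon$ and $r>0$. The number $\kappa$ is a condition number. It is at most $LD^2/\epsilon$ if $\dom h$ has diameter $D$, and at most $8L/\mu$ if $h$ is $\mu$-strongly convex. Our results are as follows.

First, we give an algorithm that solves \eqref{problem} with $\widetilde{\mathcal O}(n+\mathcal E)$ evaluations, for every $h$ with bounded domain and every accuracy. It traps a minimizer in sections of decreasing height. On each of them it splits $\R^n$ into a few subspaces. Finite differences on a subspace of dimension $m$ are recomputed about once in $m$ iterations, and one Gaussian sample per iteration corrects them in between. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}.

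Second, we show in Section~\ref{sec:opt} that the least possible number $N^\star$ of evaluations satisfies
\begin{equation*}
\widetilde\varOmega(\mathcal E_-)\le n+N^\star\le\widetilde{\mathcal O}(n+\mathcal E),\qquad
\mathcal E_-\le\mathcal E\le\max\{\mathcal E_-,\kappa\}.
\end{equation*}
Hence $n+N^\star=\widetilde\Theta(n+\mathcal E)$ for each individual regularizer, as soon as $\kappa\le n$ or $\kappa<\mathcal E$. In this range the problem of Dorn et al.\ is solved up to logarithmic factors and the additive term $n$. The lower bound rests on their Euclidean theorem. What is new is that it can be attained for an arbitrary regularizer.

Third, we evaluate the bound for several regularizers in Section~\ref{sec:ex}. For monotonicity constraints and for the Euclidean norm penalty, the dimension no longer multiplies $\epsilon^{-1/2}$.

Fourth, we return in Section~\ref{sec:disc} to the choice of estimator. Methods built on full finite-difference gradients, including quasi-Newton methods, can lose a factor of almost $\sqrt n$ against the mixed estimator.

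Several ingredients come from earlier work. Correcting a stored gradient along random directions goes back to~\cite{SEGA,Ji}, and was accelerated in~\cite{COL,HKR}. Our coupling of the iterates is a version of loopless Katyusha~\cite{Katyusha,KHR} with several reference points. Gaussian smoothing of a conjugate function is used in online learning~\cite{ALST}. The splitting of $\R^n$ follows the method of Milman and Pisier~\cite{MP}, combined with Szarek's volume ratio argument (cf.~\cite{Pisier}).

\paragraph{\textbf{Notations and assumptions}}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\chi_K$ for the indicator function of $K$. A \emph{convex body} is a compact convex set with nonempty interior. Its Gaussian width is $w(K):=\E\max_{x\in K}\ip\zeta x$, where $\zeta\sim\mathcal N(0,I)$. The orthogonal projection onto a subspace $E$ is $P_E$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A tilde on $\mathcal O$, $\varOmega$ or $\Theta$ hides a fixed power of
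\begin{equation*}
\Lambda:=\log(4nLD^2/\epsilon).
\end{equation*}
The following assumption is in force throughout.

\begin{assumption}\label{as}
The function $f:\R^n\to\R$ is convex and $\nabla f$ is $L$-Lipschitz continuous. The function $h$ is proper, closed and convex, and $\dom h$ has nonempty interior and diameter at most $D$. The accuracy satisfies $0<\epsilon<LD^2$.
\end{assumption}

A bounded domain can be enforced by adding to $h$ the indicator of a ball that contains a minimizer. If $f$ is known to be $\mu$-strongly convex, the term $\frac\mu2\|x\|^2$ should be moved from $f$ to $h$. We fix a minimizer $x^\star$ of \eqref{problem} and write $F^\star=F(x^\star)$.

The \emph{oracle complexity} $N^\star=N^\star(h,L,\epsilon)$ is the least $N$ with the following property. Some randomized algorithm evaluates $f$ at most $N$ times on every run and, for each $f$ as in Assumption~\ref{as}, returns $\hat x$ with $F(\hat x)-F^\star\le\epsilon$ with probability at least $2/3$. As in~\cite{Dorn}, queries are adaptive and unrestricted, values are exact, and all other computations are free.

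\section{A Zeroth-Order Framework Adapted to the Regularizer}\label{sec:alg}

In this section, we construct the gradient estimator and the step, and then state the algorithm.

For a convex body $K\subset\dom h$ and $x\in K$, define
\begin{equation*}
d_K(p,x):=h(x)-\ip px-\min_{y\in K}\{h(y)-\ip py\}\ge0.
\end{equation*}
The algorithm repeatedly replaces $K$ by a sublevel set of $d_K(p,\cdot)$. The first lemma shows that such sets are no larger than sections.

\begin{lemma}\label{lem:section}
Every section is a convex body. If $K\subset\dom h$ is a convex body and $\tau>0$, then $K':=\{x\in K:d_K(p,x)\le\tau\}$ is a convex body, and $K'\subset K(q,\tau)$ for some $q\in\R^n$.
\end{lemma}

\begin{proof}
The set $K'$ is compact and convex because $h$ is closed and convex. Let $v$ minimize $h-\ip p\cdot$ on $K$. The function $h$ is bounded above on any full-dimensional simplex in $K$. By convexity, a sufficiently small homothetic copy of the simplex, with center $v$, lies in $K'$. The same argument with $\dom h$ in place of $K$ applies to sections.

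The interior of $K$ meets $\dom h$, so the sum rule for subdifferentials gives $q\in\partial h(v)$ with $\ip{p-q}{x-v}\le0$ for all $x\in K$. Then $v$ minimizes $h-\ip q\cdot$ on $\R^n$, and for $x\in K'$,
\begin{equation*}
h(x)-h(v)-\ip q{x-v}=d_K(p,x)+\ip{p-q}{x-v}\le\tau.\qedhere
\end{equation*}
\end{proof}

A \emph{splitting} is an orthogonal decomposition $\R^n=E_1\oplus\dots\oplus E_J$ into $J\le1+\log_2n$ nonzero subspaces. Given a splitting and a convex body $K$, we write
\begin{equation*}
P_j:=P_{E_j},\qquad n_j:=\dim E_j,\qquad w_j:=w(P_jK),\qquad W:=\sum_{j=1}^J\sqrt{n_j}\,w_j .
\end{equation*}
Let $W(K)$ be the infimum of $W$ over all splittings. It is positive and monotone under inclusion. For the rest of this section, we fix a splitting and a convex body $K$ contained in a section. In particular, $h$ is bounded on $K$.

For a sampling radius $\Delta>0$, let $\delta f(x;u):=(f(x+\Delta u)-f(x))/\Delta$. Each subspace $E_j$ has its own reference point $x^j$, at which we store the finite-difference gradient
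\begin{equation}\label{eq:block}
G_j:=\sum_{i=1}^{n_j}\delta f(x^j;e_{ji})\,e_{ji}.
\end{equation}
Here $\{e_{ji}\}_i$ is an orthonormal basis of $E_j$. At a point $y$, we draw independent vectors $u_j\sim\mathcal N(0,P_j)$ and estimate $\nabla f(y)$ by
\begin{equation}\label{eq:estimator}
g:=\sum_{j=1}^J\Big(G_j+\big(\delta f(y;u_j)-\ip{G_j}{u_j}\big)u_j\Big).
\end{equation}
This takes $J+1$ new evaluations.

\begin{lemma}\label{lem:estimator}
Let $v_j:=P_j(\nabla f(y)-\nabla f(x^j))$ and $\eta:=\sum_j(v_j-\ip{v_j}{u_j}u_j)$. Then $\E\eta=0$, and
\begin{equation*}
g=\nabla f(y)-\eta+e,\qquad\text{where }\ \E\|e\|\le2L\Delta n^{3/2}.
\end{equation*}
\end{lemma}

\begin{proof}
The first claim follows from $\E u_ju_j^\top=P_j$. Put $\alpha_j:=G_j-P_j\nabla f(x^j)$ and $\alpha_j':=\delta f(y;u_j)-\ip{\nabla f(y)}{u_j}$. Then the identity holds with $e=\sum_j(\alpha_j-\ip{\alpha_j}{u_j}u_j+\alpha_j'u_j)$. By smoothness, $\|\alpha_j\|\le L\Delta\sqrt{n_j}/2$ and $|\alpha_j'|\le L\Delta\|u_j\|^2/2$. Moreover,
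\begin{equation*}
\E\|\alpha_j-\ip{\alpha_j}{u_j}u_j\|^2=(n_j+1)\|\alpha_j\|^2,\qquad \E\|u_j\|^4=n_j(n_j+2).
\end{equation*}
Hence $\E\|e\|\le\frac{L\Delta}2(2^{1/2}+3^{3/4})\sum_jn_j^{3/2}\le2L\Delta n^{3/2}$.
\end{proof}

The noise $\eta$ has a large Euclidean norm, but it is spread almost evenly within each $E_j$. To exploit this, we replace the proximal step by the gradient of the smoothed conjugate
\begin{equation}\label{eq:Phi}
\Phi_A(\theta):=\E\max_{x\in K}\big\{\ip{\theta+\xi}x-Ah(x)\big\},\qquad
\xi:=\frac1W\sum_{j=1}^J\sqrt{n_j}\,P_j\zeta,
\end{equation}
where $A>0$ and $\zeta\sim\mathcal N(0,I)$. This function does not involve $f$. Define
\begin{equation*}
\pi_j:=\frac{\sqrt{n_j}\,w_j}{W},\qquad\beta_j:=\frac{Ww_j}{\sqrt{n_j}},\qquad\beta:=\sum_{j=1}^J\beta_j,
\end{equation*}
and note that $\sum_j\pi_j=1$.

\begin{lemma}\label{lem:Phi}
The function $\Phi_A$ is convex and infinitely differentiable. Moreover,

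(i) $\nabla\Phi_A(\theta)\in K$ and $\tr(P_j\nabla^2\Phi_A(\theta))\le\beta_j$ for all $\theta$ and $j$;

(ii) $0\le\Phi_A(\theta)-\max_{x\in K}\{\ip\theta x-Ah(x)\}\le1$;

(iii) if $a>0$, $z=\nabla\Phi_A(\theta)$ and $z^+=\nabla\Phi_{A+a}(\theta^+)$, then
\begin{equation*}
\Phi_{A+a}(\theta^+)\le\Phi_A(\theta)+\ip{\theta^+-\theta}{z^+}-ah(z^+)-\frac1{2\beta}\|z^+-z\|^2;
\end{equation*}

(iv) for $\eta$ as in Lemma~\ref{lem:estimator} and every $a>0$,
\begin{equation*}
\E\,\Phi_A(\theta+a\eta)\le\Phi_A(\theta)+\frac32a^2\sum_j\beta_j\|v_j\|^2.
\end{equation*}
\end{lemma}

\begin{proof}
(i) The maximum in \eqref{eq:Phi} is a convex Lipschitz function of $\theta+\xi$. Almost everywhere, its gradient is the unique maximizer $X(\theta+\xi)\in K$. Since $\xi$ is a nondegenerate Gaussian vector, $\Phi_A$ is convex and smooth, and $\nabla\Phi_A(\theta)=\E X(\theta+\xi)\in K$. Differentiating the Gaussian density gives
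\begin{equation*}
\tr(P_j\nabla^2\Phi_A(\theta))=\frac W{\sqrt{n_j}}\,\E\ip{P_j\zeta}{X(\theta+\xi)}\le\frac{Ww_j}{\sqrt{n_j}}.
\end{equation*}

(ii) The lower bound is Jensen's inequality. The upper bound follows from $\E\max_{x\in K}\ip\xi x\le\sum_j\pi_j=1$.

(iii) Let $X$ be the random maximizer in the definition of $\Phi_{A+a}(\theta^+)$. Then $\E X=z^+$ and $\E h(X)\ge h(z^+)$. For every $\vartheta$, it follows that
\begin{equation*}
\Phi_A(\vartheta)\ge\E\big[\ip{\vartheta+\xi}X-Ah(X)\big]\ge\Phi_{A+a}(\theta^+)+\ip{\vartheta-\theta^+}{z^+}+ah(z^+).
\end{equation*}
By (i), $\nabla^2\Phi_A\preceq\beta I$, so $\Phi_A(\vartheta)\le\Phi_A(\theta)+\ip z{\vartheta-\theta}+\frac\beta2\|\vartheta-\theta\|^2$. Combine the two inequalities at $\vartheta=\theta+(z^+-z)/\beta$.

(iv) The summands of $\eta$ are independent, so it suffices to prove the bound for one summand and every $\theta$. Assume $v_j\ne0$ and write $u_j=tv_j/\|v_j\|+u'$. Here $t\sim\mathcal N(0,1)$, and $u'$ is an independent centered Gaussian vector with covariance at most $P_j$. The summand equals $(1-t^2)v_j-t\|v_j\|u'$. For a centered Gaussian vector $Y$ with covariance $\Sigma$, the heat equation gives
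\begin{equation*}
\E\,\Phi_A(\vartheta+Y)-\Phi_A(\vartheta)=\frac12\int_0^1\E\tr\big(\Sigma\,\nabla^2\Phi_A(\vartheta+\sqrt s\,Y)\big)\,\mathrm ds .
\end{equation*}
Thus, conditionally on $t$, the term $-at\|v_j\|u'$ raises the expectation by at most $\frac12a^2t^2\beta_j\|v_j\|^2$. The second derivative of $\Phi_A$ along a unit vector of $E_j$ is at most $\beta_j$, and $1-t^2$ has mean $0$ and variance $2$. Hence the term $a(1-t^2)v_j$ raises the expectation by at most $a^2\beta_j\|v_j\|^2$. Adding the two contributions proves (iv).
\end{proof}

We can now state the method. In Algorithm~\ref{alg:inner}, the splitting may be taken as the first admissible one in a fixed countable dense list, which makes the choice measurable.

\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Localization in sections for solving \eqref{problem}}\label{alg:outer}
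\begin{algorithmic}[1]
\REQUIRE $x_0\in\dom h$, $L$, $D$, $\epsilon$.
\STATE Set $\ell=\lceil\log_2(LD^2/\epsilon)\rceil$, $\nu=1/(6\ell)$ and $\tau_s=2^{-s}LD^2$.
\STATE Let $-p_0$ be the forward-difference gradient of $f$ at $x_0$ with radius $D/(2\sqrt n)$.
\STATE Let $\bar x_0$ minimize $h-\ip{p_0}\cdot$, and set $K_0=K(p_0,\tau_0)$.
\FOR{$s=0,\dots,\ell-1$}
\STATE Run Algorithm~\ref{alg:inner} on $(K_s,\bar x_s,p_s,\tau_s,\nu)$ to obtain $(\bar x_{s+1},p_{s+1})$.
\STATE Set $K_{s+1}=\{x\in K_s:d_{K_s}(p_{s+1},x)\le\tau_{s+1}\}$.
\ENDFOR
\ENSURE $\bar x_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{One stage of Algorithm~\ref{alg:outer}}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $K$, $\bar x\in\dom h$, $p$, $\tau$, $\nu$.
\STATE Choose a splitting with $W<2W(K)$.
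\STATE Set $M=2n+5W\sqrt{L/\tau}$, $T=\lceil6M/\nu\rceil$, $a=1/(\tau M)$ and $A_k=1/\tau+ka$.
\STATE Set $\Delta=1/(6aTDLn^{3/2})$, $\theta_0=A_0p$ and $z_0=\nabla\Phi_{A_0}(\theta_0)$.
\STATE For each $j$, set $x^j=\bar x$ and compute $G_j$ by \eqref{eq:block}.
\FOR{$k=0,\dots,T-1$}
\STATE Set $b_j=\pi_j(A_{k+1}/n_j-a)$, $\sigma=a+\sum_jb_j$ and $y=(az_k+\sum_jb_jx^j)/\sigma$.
\STATE Compute $g$ at $y$ by \eqref{eq:estimator}.
\STATE Set $\theta_{k+1}=\theta_k-ag$, $z_{k+1}=\nabla\Phi_{A_{k+1}}(\theta_{k+1})$ and $x^+=(az_{k+1}+\sum_jb_jx^j)/\sigma$.
\STATE For each $j$, independently with probability $1/n_j$, set $x^j=x^+$ and recompute $G_j$.
\ENDFOR
\ENSURE $\bar x'=\sum_j\pi_jx^j$ and $p'=\theta_T/A_T$.
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Properties of Algorithm~\ref{alg:outer}}\label{sec:conv}

In this section, we bound the number of evaluations in terms of the widths of the sections.

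\subsection{Progress made by Algorithm~\ref{alg:inner}}

A stage reduces the objective gap. It also produces a slope $p'$ that confines $x^\star$ to a section of half the height, and this is what allows the splitting to change between stages.

\begin{lemma}\label{lem:stage}
Suppose that Assumption~\ref{as} holds and that $K$ is a convex body contained in a section. If
\begin{equation}\label{eq:inv}
x^\star\in K\quad\text{and}\quad F(\bar x)-F^\star+d_K(p,x^\star)\le\tau,
\end{equation}
then, with probability at least $1-\nu$, the output of Algorithm~\ref{alg:inner} satisfies
\begin{equation*}
F(\bar x')-F^\star+d_K(p',x^\star)\le\tau/2.
\end{equation*}
\end{lemma}

\begin{proof}
Since $M\ge2n$, we have $a\le A_{k+1}/(2n_j)$. Also $\pi_j/n_j=\beta_j/W^2$ and $a^2\le1/(25\tau LW^2)$. Therefore
\begin{equation}\label{eq:b}
b_j\ge\frac{\pi_j}{2n_j\tau}=\frac{\beta_j}{2\tau W^2}\ge12La^2\beta_j,\qquad\text{and so}\qquad\sigma\ge La^2\beta .
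\end{equation}
In particular, the weights $b_j$ are positive, and all reference points stay in $\dom h$.

Let $x^j$ denote the reference points at the start of iteration $k$, and define
\begin{equation*}
\Gamma_k:=\Phi_{A_k}(\theta_k)-\ip{\theta_k}{x^\star}+A_kh(x^\star),\qquad
\Xi_k:=A_k\sum_j\pi_j\big(F(x^j)-F^\star\big)+\Gamma_k .
\end{equation*}
By Lemma~\ref{lem:Phi}(ii), \eqref{eq:inv} and the convexity of $F$,
\begin{equation}\label{eq:ends}
\Xi_0\le A_0\tau+1=2,\qquad\Xi_T\ge A_T\big(F(\bar x')-F^\star+d_K(p',x^\star)\big).
\end{equation}
We show that $\Xi_k$ increases in expectation by at most $1/T$ per iteration.

Fix $k$, and let $v_j$, $\eta$ and $e$ be as in Lemma~\ref{lem:estimator}. Since $f$ is convex and $L$-smooth,
\begin{equation*}
f(y)\le f(x^\star)+\ip{\nabla f(y)}{y-x^\star},\qquad
f(y)\le f(x^j)+\ip{\nabla f(y)}{y-x^j}-\frac{\|v_j\|^2}{2L}.
\end{equation*}
Adding these with weights $a$ and $b_j$, and using the definition of $y$, we get
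\begin{equation}\label{eq:one}
\sigma f(y)\le af(x^\star)+\sum_jb_jf(x^j)+a\ip{\nabla f(y)}{z_k-x^\star}-\sum_j\frac{b_j}{2L}\|v_j\|^2 .
\end{equation}
Next, $x^+-y=a(z_{k+1}-z_k)/\sigma$. The smoothness of $f$ and the convexity of $h$ give
\begin{equation}\label{eq:two}
\begin{aligned}
\sigma F(x^+)&\le\sigma f(y)+a\ip{\nabla f(y)}{z_{k+1}-z_k}+\frac{La^2}{2\sigma}\|z_{k+1}-z_k\|^2\\
&\quad+ah(z_{k+1})+\sum_jb_jh(x^j).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:Phi}(iii),
\begin{equation}\label{eq:three}
\Gamma_{k+1}\le\Gamma_k-a\ip g{z_{k+1}-x^\star}-ah(z_{k+1})+ah(x^\star)-\frac1{2\beta}\|z_{k+1}-z_k\|^2 .
\end{equation}
We add \eqref{eq:one}--\eqref{eq:three}. By \eqref{eq:b}, the coefficient of $\|z_{k+1}-z_k\|^2$ is nonpositive, so
\begin{equation}\label{eq:sum}
\begin{aligned}
\sigma\big(F(x^+)-F^\star\big)+\Gamma_{k+1}&\le\sum_jb_j\big(F(x^j)-F^\star\big)+\Gamma_k\\
&\quad+a\ip{\nabla f(y)-g}{z_{k+1}-x^\star}-\sum_j\frac{b_j}{2L}\|v_j\|^2 .
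\end{aligned}
\end{equation}

To estimate the inner product, put
\begin{equation*}
\Psi:=\Phi_{A_{k+1}}-\ip\cdot{x^\star},\qquad\bar\theta:=\theta_k-a\nabla f(y),\qquad\omega:=a(\nabla f(y)-g)=a\eta-ae .
\end{equation*}
The function $\Psi$ is convex, and it is $D$-Lipschitz by Lemma~\ref{lem:Phi}(i). Since $z_{k+1}-x^\star=\nabla\Psi(\bar\theta+\omega)$,
\begin{equation*}
\ip\omega{z_{k+1}-x^\star}\le\Psi(\bar\theta+2\omega)-\Psi(\bar\theta+\omega)\le\Psi(\bar\theta+2a\eta)-\Psi(\bar\theta+a\eta)+3aD\|e\| .
\end{equation*}
Let $\E_k$ denote expectation given the history before iteration $k$. Jensen's inequality gives $\E_k\Psi(\bar\theta+a\eta)\ge\Psi(\bar\theta)$. Hence Lemma~\ref{lem:Phi}(iv), Lemma~\ref{lem:estimator} and the choice of $\Delta$ yield
\begin{equation*}
\E_k\ip\omega{z_{k+1}-x^\star}\le6a^2\sum_j\beta_j\|v_j\|^2+\frac1T .
\end{equation*}
By \eqref{eq:b}, the second line of \eqref{eq:sum} therefore has conditional expectation at most $1/T$.

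It remains to account for the update of the reference points. We have $\sigma=A_{k+1}\sum_j\pi_j/n_j$ and $A_{k+1}\pi_j(1-1/n_j)=A_k\pi_j-b_j$. Thus
\begin{equation*}
\E_k\Xi_{k+1}=\sum_j(A_k\pi_j-b_j)\big(F(x^j)-F^\star\big)+\E_k\big[\sigma(F(x^+)-F^\star)+\Gamma_{k+1}\big]\le\Xi_k+\frac1T .
\end{equation*}
It follows that $\E\,\Xi_T\le3$. Since $\tau A_T\ge T/M\ge6/\nu$, the claim follows from \eqref{eq:ends} and Markov's inequality.
\end{proof}

\subsection{Oracle complexity of Algorithm~\ref{alg:outer}}

Define
\begin{equation*}
\mathcal W:=\sup_{p\in\R^n,\ \tau\ge\epsilon}W(K(p,\tau))\sqrt{L/\tau}.
\end{equation*}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as} holds. Then Algorithm~\ref{alg:outer} returns an $\epsilon$-optimal solution of \eqref{problem} with probability at least $5/6$, and its expected number of evaluations is at most $C\Lambda^3(n+\mathcal W)$. Consequently,
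\begin{equation*}
N^\star\le C\Lambda^3(n+\mathcal W).
\end{equation*}
\end{theorem}

\begin{proof}
The initial gradient satisfies $\|p_0+\nabla f(x_0)\|\le LD/4$. Hence the function $\varphi(x):=f(x)-f(x_0)+\ip{p_0}{x-x_0}$ takes values in $[-LD^2/4,\,3LD^2/4]$ on $\dom h$. Writing $h_0:=h-\ip{p_0}\cdot$, we obtain
\begin{equation*}
\big(F(\bar x_0)-F^\star\big)+\big(h_0(x^\star)-h_0(\bar x_0)\big)=\varphi(\bar x_0)-\varphi(x^\star)\le\tau_0 .
\end{equation*}
Both terms on the left are nonnegative, so \eqref{eq:inv} holds at stage $0$.

By Lemma~\ref{lem:section}, on every run each $K_s$ is a convex body contained in a section $K(q,\tau_s)$. Suppose that \eqref{eq:inv} holds at stage $s$ and that the conclusion of Lemma~\ref{lem:stage} occurs. Then $x^\star\in K_{s+1}$. The minima of $h-\ip{p_{s+1}}\cdot$ over $K_s$ and over $K_{s+1}$ coincide, so \eqref{eq:inv} holds at stage $s+1$. Therefore $F(\bar x_\ell)-F^\star\le\tau_\ell\le\epsilon$ with probability at least $1-\ell\nu=5/6$.

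Every stage that is executed has $\tau_s>\epsilon$. Hence $M\le2n+10\mathcal W$ on every run, and $T=\lceil36\ell M\rceil$. A stage starts with at most $2n$ evaluations. Each iteration then uses on average at most
\begin{equation*}
J+1+\sum_j\frac{n_j+1}{n_j}\le4J
\end{equation*}
evaluations. Since $J,\ell\le2\Lambda$, the bound on the expectation follows. If the algorithm is stopped at six times this bound, the success probability drops by at most $1/6$. This proves the bound on $N^\star$.
\end{proof}

\section{Optimality of Algorithm~\ref{alg:outer} for Each Regularizer}\label{sec:opt}

We now show that a convex body either has a splitting with small $W$ or carries a hard problem. Following~\cite{Dorn}, for $1\le m\le n$ let $R_m(K)$ be the largest radius of a Euclidean ball contained in $QK$, over all linear maps $Q:\R^n\to\R^m$ with $\|Q\|\le1$. The maximum exists by compactness.

\subsection{Splitting a convex body}

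For a convex body $K\subset\R^d$, let $\vrad(K)$ be the radius of the ball with the same volume. We use four classical facts (cf.~\cite{AGM,Pisier}). In them, $B$ is an origin-symmetric convex body with norm $\|\cdot\|_B$, and $\E\|\zeta\|\ge\sqrt{d/2}$.
\begin{itemize}
\item[(F1)] (Urysohn; Jensen) $\vrad(K)\le w(K)/\E\|\zeta\|$ and $\vrad(B)\ge\E\|\zeta\|/\E\|\zeta\|_B$.
\item[(F2)] (Rogers--Shephard) $\vrad(K-K)\le4\vrad(K)$.
\item[(F3)] (Blaschke--Santal\'o) For some interior point $z$ of $K$, the polar body of $K-z$ has volume radius at most $1/\vrad(K)$.
\item[(F4)] (Lewis, Figiel--Tomczak-Jaegermann, Pisier) There is a positive definite matrix $Z$ with $w(ZB)\,\E\|\zeta\|_{ZB}\le Cd\log(2d)$.
\end{itemize}
We also use the contraction inequality $w(QK)\le\|Q\|\,w(K)$. The balls of radius $r/2$ around a maximal $r$-separated subset of $K$ have disjoint interiors and lie in the $r/2$-neighborhood of $K$. Applying (F1) to this neighborhood gives
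\begin{equation}\label{eq:cover}
H(K,r)\le d\log\Big(1+\frac{3w(K)}{r\sqrt d}\Big).
\end{equation}

\begin{lemma}\label{lem:half}
Let $K\subset\R^d$ be a convex body, $d\ge4$. There is a subspace $E$ of dimension $\lceil d/2\rceil$ with
\begin{equation*}
w(P_EK)\le C\sqrt d\,\log^2(2d)\,R_{\lfloor d/4\rfloor}(K).
\end{equation*}
\end{lemma}

\begin{proof}
Put $\gamma:=\log(2d)$, $q:=\lfloor d/2\rfloor$ and $m:=\lfloor d/4\rfloor$. Apply (F4) to $B:=K-K$, and scale $Z$ so that
\begin{equation*}
w(ZB)=\sqrt d,\qquad\E\|\zeta\|_{ZB}\le C\gamma\sqrt d .
\end{equation*}
Let $t$ be the $q$-th smallest eigenvalue of $Z$. Let $V$ be spanned by eigenvectors for the $q$ smallest eigenvalues, and let $E:=V^\perp$. Then $\|P_EZ^{-1}\|\le1/t$, so
\begin{equation}\label{eq:short}
w(P_EK)\le w(ZK)/t\le\sqrt d/t .
\end{equation}
It remains to prove that $R_m(K)\ge c/(t\gamma^2)$.

Consider the convex body $K^{(1)}:=P_VZK$ in $V$. Its difference body contains $ZB\cap V$, and $\E\|P_V\zeta\|_{ZB}\le\E\|\zeta\|_{ZB}$ by Jensen's inequality. Since $q\ge d/3$, (F1) and (F2) give $\vrad(K^{(1)})\ge c/\gamma$. Moreover, $w(K^{(1)})\le\sqrt d$, so by \eqref{eq:cover} the body $K^{(1)}$ is covered by $C^q$ unit balls. Its intersection $K^{(2)}$ with one of them therefore satisfies $\vrad(K^{(2)})\ge c/\gamma$.

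Let $z$ be the point given by (F3) for $K^{(2)}$, and put $\psi(u):=\max_{x\in K^{(2)}}\ip u{x-z}$. This function is $2$-Lipschitz and takes values in $(0,2]$ on the unit sphere of $V$. In polar coordinates, (F3) says that the mean of $\psi^{-q}$ over this sphere is at most $(C\gamma)^q$. By averaging, the same bound holds over the unit sphere of some $m$-dimensional subspace $U\subset V$.

Let $\rho$ be the minimum of $\psi$ on the unit sphere of $U$. Then $\psi\le2\rho$ on a cap of Euclidean radius $\rho/2$. The sphere is covered by $(6/\rho)^m$ such caps, so the cap has normalized measure at least $(\rho/6)^m\ge(\rho/6)^{q/2}$. Hence
\begin{equation*}
(\rho/6)^{q/2}(2\rho)^{-q}\le(C\gamma)^q,\qquad\text{that is,}\qquad\rho\ge c/\gamma^2 .
\end{equation*}
By the definition of $\rho$, the set $P_UK^{(2)}\subset P_UZK$ contains a ball of radius $\rho$. Since $U\subset V$, the map $Q:=P_UZ/t$ has norm at most $1$. Thus $R_m(K)\ge\rho/t$, which together with \eqref{eq:short} proves the lemma.
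\end{proof}

\begin{lemma}\label{lem:split}
Every convex body $K\subset\R^n$ admits a splitting and integers $m_j$ with $n_j/7\le m_j\le n$ such that
\begin{equation}\label{eq:split}
w_j\le C\sqrt{n_j}\,\log^2(2n)\,R_{m_j}(K),\qquad j=1,\dots,J .
\end{equation}
In particular,
\begin{equation}\label{eq:WH}
W(K)\le C\log^3(2n)\max_m\,mR_m(K)\le C\log^3(2n)\sup_{r>0}\,rH(K,r).
\end{equation}
\end{lemma}

\begin{proof}
Take $E_1$ from Lemma~\ref{lem:half}, and repeat with the projection of $K$ onto $E_1^\perp$. Projections do not increase $R_m$, and $\lfloor d/4\rfloor\ge d/7$ for $d\ge4$. When the remaining dimension is at most $3$, take the whole remaining space as the last subspace, with $m_J=1$. For it, \eqref{eq:split} holds because $R_1(K)=\frac12\diam K$. The dimension is at least halved at each step, so $J\le1+\log_2n$.

Multiplying \eqref{eq:split} by $\sqrt{n_j}$ and summing gives the first inequality in \eqref{eq:WH}. A cover of $K$ is mapped by a contraction $Q$ into a cover of $QK$ by balls of the same radius. Comparing volumes in $\R^m$ gives $H(K,R_m(K)/2)\ge m\log2$, and the second inequality follows.
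\end{proof}

\subsection{Matching lower bounds}

We rely on the following result, which is stated in the oracle model of Section~\ref{sec:intro}.

\begin{lemma}[{\cite[Theorem~2.1]{Dorn}}]\label{lem:dorn}
Let $m\ge1$ and $0<\epsilon'\le LR^2/32$. Consider the convex functions on $\R^m$ that have an $L$-Lipschitz gradient and a minimizer of norm at most $R$. A randomized algorithm that minimizes each of them to accuracy $\epsilon'$ with probability at least $2/3$ needs at least $\frac m{4096}\min\{m,\sqrt{LR^2/\epsilon'}\}$ evaluations.
\end{lemma}

The next lemma is the transfer argument of~\cite[Theorem~3.2]{Dorn}, written for sections.

\begin{lemma}\label{lem:transfer}
Let $\tau\ge\epsilon$ and $S_m:=R_m(K(p,\tau))\sqrt{L/\tau}$. If $S_m\ge8$, then $N^\star\ge c\,m\min\{m,S_m\}$.
\end{lemma}

\begin{proof}
Let $\|Q\|\le1$ be such that $QK(p,\tau)$ contains the ball with center $v$ and radius $R:=R_m(K(p,\tau))$. For a function $\phi$ as in Lemma~\ref{lem:dorn}, put $f(x):=\phi(Qx-v)-\ip px$. This $f$ satisfies Assumption~\ref{as}, and one value of $f$ costs one value of $\phi$.

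Let $\underline h:=\min_x\{h(x)-\ip px\}$. The map $x\mapsto Qx-v$ sends some point of $K(p,\tau)$ to a minimizer of $\phi$, so $F^\star\le\min\phi+\underline h+\tau$. Also $F(x)\ge\phi(Qx-v)+\underline h$ for all $x$. Hence an $\epsilon$-optimal solution $\hat x$ of \eqref{problem} gives the $2\tau$-optimal point $Q\hat x-v$ for $\phi$. Now apply Lemma~\ref{lem:dorn} with $\epsilon'=2\tau\le LR^2/32$.
\end{proof}

We are ready to prove the main result of the paper.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as} holds, and let $\mathcal E$, $\mathcal E_-$ and $\kappa$ be given by \eqref{eq:E}. Then

(i) $N^\star\le C\Lambda^3n+C\Lambda^6\mathcal E$, and Algorithm~\ref{alg:outer}, stopped at this budget, attains the bound;

(ii) $n+N^\star\ge c\,\Lambda^{-4}\mathcal E_-$;

(iii) $\mathcal E_-\le\mathcal E\le\max\{\mathcal E_-,\kappa\}$. In particular, if $\kappa\le n$ or $\kappa<\mathcal E$, then
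\begin{equation*}
c\,\Lambda^{-4}(n+\mathcal E)\le n+N^\star\le C\Lambda^6(n+\mathcal E).
\end{equation*}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:WH}, $\mathcal W\le C\Lambda^3\mathcal E$. Apply Theorem~\ref{thm:upper}.

(ii) Fix $p$, $\tau\ge\epsilon$ and $r>0$. Let $K:=K(p,\tau)$, $H:=H(K,r)$ and $S:=r\sqrt{L/\tau}$, and take the splitting of Lemma~\ref{lem:split}. Covers of the sets $P_jK$ at radius $r/\sqrt J$ combine into a cover of $K$ at radius $r$. By \eqref{eq:cover} and \eqref{eq:split},
\begin{equation*}
H\le\sum_jn_j\log\Big(1+\frac{3\sqrt J\,w_j}{r\sqrt{n_j}}\Big)\le7\sum_jm_j\log\Big(1+C\Lambda^{5/2}\frac{S_{m_j}}S\Big).
\end{equation*}
Hence there is $m\le n$ such that, with $t:=C\Lambda^{5/2}S_m$,
\begin{equation}\label{eq:Hm}
H\le C\Lambda m\log(1+t/S),\qquad\text{and so}\qquad HS\le C\Lambda^{7/2}mS_m .
\end{equation}
If $S_m<8$, then $HS\le C\Lambda^{7/2}n$. If $8\le S_m\le m$, then $HS\le C\Lambda^{7/2}N^\star$ by Lemma~\ref{lem:transfer}.

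In the remaining case, Lemma~\ref{lem:transfer} gives $N^\star\ge cm^2$. Since $S_m\le D\sqrt{L/\epsilon}$, we have $\log(1+t)\le C\Lambda$. If $S\ge1$, then \eqref{eq:Hm} gives $H^2\le C\Lambda^4m^2$. If $S<1$, then $S\log(1+t/S)\le\log(1+t)$ by concavity, so $HS\le C\Lambda^2m$.

In every case, $H\min\{H,S\}\le C\Lambda^4(n+N^\star)$. Taking the supremum proves (ii).

(iii) The first inequality is clear. If $H\ge S$, then $HS\le\mathcal E_-$. If $0<H<S$, then $r\le\diam K(p,\tau)$, because one ball does not cover the section. In that case $HS\le S^2\le\kappa$. This proves the second inequality. Either hypothesis on $\kappa$ now gives $\mathcal E\le n+\mathcal E_-$, and the last claim follows from (i) and (ii).
\end{proof}

By \eqref{eq:cover}, $\mathcal E\le3n\sqrt\kappa$ for every $h$. Thus Theorem~\ref{thm:main} contains the usual accelerated bounds, up to logarithmic factors. The ratio $\mathcal E/\sqrt\kappa$ is the quantity that replaces the dimension in them.

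\section{Examples}\label{sec:ex}

In this section, we apply Theorems~\ref{thm:upper} and \ref{thm:main} to four regularizers. In each case $f$ is an arbitrary function satisfying Assumption~\ref{as}, and $n\ge2$.

\subsection{Monotonicity constraints}\label{subsec:mon}
Let $h$ be the indicator function of
\begin{equation*}
K_{\mathrm{mon}}:=\{x:\ 0\le x_1\le\dots\le x_n\le n^{-1/2}\},
\end{equation*}
a convex body of diameter $1$. The entropy bound for monotone functions~\cite[Theorem~2.7.5]{vdVW} gives $H(K_{\mathrm{mon}},r)\le C/r$. Hence $\mathcal E\le C\sqrt{L/\epsilon}$, and
\begin{equation}\label{eq:mon}
N^\star=\widetilde{\mathcal O}\big(n+\sqrt{L/\epsilon}\big).
\end{equation}

Conversely, let $m\le n/2$, and divide the indices into $2m$ consecutive groups of size at least $n/(4m)$. Consider the vectors that are constant on each group, with the value on the $i$-th group in $n^{-1/2}[\frac{i-1}{2m},\frac i{2m}]$. They lie in $K_{\mathrm{mon}}$ and include a $2m$-dimensional cube of side $m^{-3/2}/4$. By Kashin's theorem (cf.~\cite{Pisier}), some $m$-dimensional orthogonal projection of $[-1,1]^{2m}$ contains a ball of radius $c\sqrt m$. Therefore
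\begin{equation}\label{eq:Rmon}
R_m(K_{\mathrm{mon}})\ge c/m .
\end{equation}
Lemma~\ref{lem:transfer} with $p=0$, $\tau=\epsilon$ and $m=\lfloor n/2\rfloor$ now shows that $N^\star=\widetilde\Theta(\sqrt{L/\epsilon})$ for $Cn\le\sqrt{L/\epsilon}\le n^2$. Here the algorithm remains optimal far beyond the range $\kappa\le n$.

\subsection{The Euclidean norm penalty}
Let $h(x)=\lambda\|x\|$ on the unit ball and $+\infty$ outside, with $\lambda>0$. This regularizer is not strongly convex, and its domain is a full ball. Given $p$, write $p=\|p\|u$ with $\|u\|=1$, and $x=tu+x'$ with $x'\perp u$. The minimum of $h-\ip p\cdot$ is $\min\{0,\lambda-\|p\|\}$. Treating $\|p\|\le\lambda$ and $\|p\|>\lambda$ separately, we find
\begin{equation*}
h(x)-\ip px-\min\{0,\lambda-\|p\|\}\ge\lambda(\|x\|-|t|)\ge\tfrac\lambda2\|x'\|^2 .
\end{equation*}
So $K(p,\tau)$ lies within distance $\sqrt{2\tau/\lambda}$ of the line $\R u$. The splitting $\R u\oplus u^\perp$ gives $W(K(p,\tau))\le1+n\sqrt{2\tau/\lambda}$, and hence
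\begin{equation*}
N^\star=\widetilde{\mathcal O}\big(n+n\sqrt{L/\lambda}+\sqrt{L/\epsilon}\big).
\end{equation*}
The long axis of the section turns with $p$, which illustrates why the splitting is chosen anew at each stage.

\subsection{Quadratic penalties with constraints}
Let $h(x)=\frac12x^\top\Sigma x+\chi_K(x)$, where $K$ is any convex body and $\Sigma$ has eigenvalues $0<\mu_1\le\dots\le\mu_n$. Every section of height $\tau$ lies in a translate of $\{x:x^\top\Sigma x\le2\tau\}$. Grouping the eigenvectors with indices in $[2^j,2^{j+1})$ gives $\mathcal W\le\sum_j2^j\sqrt{2L/\mu_{2^j}}$. Thus
\begin{equation*}
N^\star=\widetilde{\mathcal O}\Big(n+\max_m\,m\sqrt{L/\mu_m}\Big).
\end{equation*}
A spectral lower bound for Euclidean balls $K$ is given in~\cite[Corollary~3.4]{Dorn}. For a Sobolev-type penalty with $\mu_m\ge\mu m^2$, our bound is $\widetilde{\mathcal O}(n+\sqrt{L/\mu})$.

\subsection{$\ell_1$-regularized problems}
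If $\dom h$ lies in an $\ell_1$-ball of radius $R$, the trivial splitting gives $W\le R\sqrt{2n\log(2n)}$ for every section. Hence
\begin{equation*}
N^\star=\widetilde{\mathcal O}\big(n+R\sqrt{nL/\epsilon}\big).
\end{equation*}
The second term is the unconstrained rate of~\cite{GDG}. The bound covers the LASSO and $\ell_1$-regularized logistic regression. Indeed, if $f\ge0$, every minimizer of $f+\lambda\|\cdot\|_1$ satisfies $\|x\|_1\le f(0)/\lambda$, and this constraint may be added to $h$.

\section{Discussions and conclusions}\label{sec:disc}

\subsection{Full finite-difference gradients are not optimal}

Liu and Fan~\cite{LF} compared sample sizes that guarantee the BFGS curvature condition, and the comparison favored finite differences over smoothing. We compare estimators by the total number of evaluations instead. By Theorem~\ref{thm:main}, the mixture \eqref{eq:estimator} is nearly optimal for every regularizer with $\kappa\le n$. Full finite-difference gradients can be polynomially worse than this mixture, however the Hessian approximation is built from them.

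\begin{theorem}\label{thm:FD}
Let $h=\chi_{K_{\mathrm{mon}}}$ and $\epsilon=L/n^2$, with $n$ sufficiently large. Consider a deterministic method that in each iteration receives one central-difference gradient, at the cost of $2n$ evaluations, and at most $b$ function values, and that uses no other information about $f$. If it finds an $\epsilon$-optimal solution for every $f$ in Assumption~\ref{as}, then it spends at least $cn^{3/2}/(b+1)$ evaluations on some convex quadratic. Algorithm~\ref{alg:outer} needs $\widetilde{\mathcal O}(n)$ evaluations.
\end{theorem}

\begin{proof}
Central differences are exact for quadratics, so each iteration can be simulated by $b+1$ calls to a first-order oracle. Apply the reduction in the proof of Lemma~\ref{lem:transfer} with $p=0$, $\tau=\epsilon$ and $m=\lfloor\sqrt n\rfloor$. By \eqref{eq:Rmon}, the radius is $R\ge c/\sqrt n$. We obtain a deterministic first-order method that minimizes, to accuracy $2\epsilon$, every convex $L$-smooth quadratic on $\R^m$ with a minimizer of norm at most $R$. By the classical bound of Nemirovsky and Yudin~\cite{Nem,NY}, such a method needs $c\min\{m,R\sqrt{L/\epsilon}\}\ge c\sqrt n$ calls. Hence there are at least $c\sqrt n/(b+1)$ iterations. The last claim is \eqref{eq:mon}.
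\end{proof}

\subsection{Conclusions}

We have shown that the saving a known convex regularizer brings to zeroth-order optimization is measured by the metric entropy of its sections. The upper bound $\widetilde{\mathcal O}(n+\mathcal E)$ holds for every regularizer with bounded domain and every accuracy. It is optimal for each individual regularizer, up to logarithmic factors and the additive term $n$, when $\kappa\le n$ or $\kappa<\mathcal E$.

Three matters are not settled. First, $\mathcal E$ can be much larger than $n+\mathcal E_-$ when $\kappa\gg n$ and a section has a few very long directions. Our bounds do not match in that case. Second, we have not proved that the additive term $n$ is necessary for every $h$. Third, we count only evaluations of $f$, and we have not bounded the arithmetic cost of the splittings or of the Gaussian averages in \eqref{eq:Phi}.

\end{document}
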